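# Spectral Distributional Reduction: The Curvature Limits of Hard Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reduction (DistR) summarizes a dataset by a few low-dimensional prototypes and a transport plan, which is read as a clustering. Van Assel et al. (2025) proved that an unconstrained variant has a hard optimal plan when the input is conditionally definite, and observed hard plans for DistR itself. We determine how far this extends for the quadratic loss and inner-product embeddings. Among similarities that add over arbitrarily many coordinates, conditional definiteness is necessary for their theorem, whereas a weaker copositivity condition suffices for DistR. With the Isomap input, DistR has a hard optimum on all powers of a complete geodesic space if and only if the space has nonnegative curvature. For data of diameter $R$ on a complete $p$-dimensional manifold with sectional curvature at least $-\kappa$, all optima are hard when $\kappa pR^2\le 1/20$. For every fixed number of prototypes $n\geq 2$, weighted examples in high-dimensional hyperbolic space show that this threshold is sharp up to a constant depending on $n$. With two prototypes, arbitrary weights and small $\kappa R^2$, the worst-case ratio between the loss reductions of soft and hard plans grows as $\exp(\Theta(\kappa pR^2))$.

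## 1 Introduction

A summary of a dataset by prototypes is easiest to interpret when each sample belongs to one prototype. Methods based on optimal transport do not impose this. They optimize over couplings, which may divide a sample among several prototypes. Whether such a method solves a clustering problem is therefore something to prove.

**Clustering with Gromov-Wasserstein.** Van Assel et al. (2025) introduced DistR, which seeks the distribution on $n$ points of $\mathbb R^d$ closest to $N$ samples in the Gromov-Wasserstein (GW) sense. For $n=N$ it recovers spectral methods such as PCA and Isomap, whatever the input matrix. For $n<N$, their clustering theorem concerns a different problem, the semi-relaxed GW barycenter, and assumes a conditionally definite input. They point out that it does not cover DistR, although all their DistR couplings were hard in practice.

**A geometric obstruction.** The Isomap matrix is conditionally definite only when the distances are Euclidean, so the theorem leaves out curved data. We ask: *for which inputs is a hard clustering optimal, and how much is lost when it is not?*

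**Contributions.** We work with the quadratic loss and inner products between prototypes.

- We prove that all local minimizers of DistR are hard under a copositivity condition, which covers PCA and Isomap in nonnegative curvature (Theorem 3.2).
- For kernels that add over coordinates, we characterize when DistR and the barycenter always have hard optima. In this class, the hypothesis of the barycenter theorem cannot be weakened (Theorem 3.3).
- For Isomap on manifolds, we locate the onset of soft optima at $\kappa pR^2\asymp1$, for each fixed $n\geq2$ and large $p$ (Theorem 4.1).
- For two prototypes, weighted data and small $\kappa R^2$, we bound the cost of hard clustering above and below by exponentials in $\kappa pR^2$ (Theorem 4.2).

**Outline.** Section 2 gives background, Section 3 the dimension-free results, and Section 4 the quantitative ones. Section 5 works out a nine-point example. Proofs are in the appendix.

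**Notations.** $\Sigma_N$ is the probability simplex and $e_i$ is the $i$-th basis vector. Inequalities between vectors are entrywise. $\mathbb H^p$ is hyperbolic space of curvature $-1$. A *dataset* consists of distinct points $x_1,\dots,x_N$ with positive weights $h\in\Sigma_N$. It is *uniform* if $h=\mathbf 1/N$.

## 2 Background on Distributional Reduction and Curvature

### 2.1 Spectral DistR and Barycenters

Let $C\in\mathbb R^{N\times N}$ be symmetric and put $q(w)=w^\top Cw$. For $T\in\mathbb R_+^{N\times n}$ with $T\mathbf 1=h$, let
$$E(T,\overline C)=\sum_{ijkl}(C_{ij}-\overline C_{kl})^2\,T_{ik}T_{jl}.$$
The two problems are
$$\min_{T,\ Z\in\mathbb R^{n\times d}}E(T,ZZ^\top)\quad\text{(DistR)},\qquad\qquad \min_{T,\ \overline C\in\mathbb R^{n\times n}}E(T,\overline C)\quad\text{(srGWB)}.$$

Write $T_k$ for column $k$ of $T$, $m_k$ for its mass, and $\mu_k=T_k/m_k$. The *gain* of $(T,Z)$ is its loss reduction relative to $Z=0$:
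$$\Gamma(T,Z)=2\operatorname{Tr}(F^\top CF)-\|S\|_F^2,\qquad F=TZ,\quad S=\sum_k m_kz_kz_k^\top.\tag{1}$$

Sample $i$ is *split* between $k$ and $l$ if $T_{ik},T_{il}>0$ and $z_k\ne z_l$. A solution is *hard* if no sample is split. Merging coincident prototypes then makes $T$ a *membership matrix*, with one nonzero entry per row. We write $\Gamma^\star$ for the best gain and $\Gamma^{\rm hard}$ for the best gain of a hard solution.

The matrix $C$ is conditionally positive (negative) definite, or CPD (CND), if $q\ge0$ ($q\le0$) on zero-sum vectors. Theorem 4.1 of Van Assel et al. (2025) states that srGWB then has an optimal membership matrix, for all $h$ and $n$.

A symmetric kernel $K$ defines, on each dataset, the centered input
$$C=H\,(K(x_i,x_j))_{ij}\,H^\top,\qquad H=I-\mathbf 1h^\top.$$
Centering gives $Ch=0$ and does not change the quadratic form on zero-sum vectors. The *Isomap input* is the case $K=-\frac12\operatorname{dist}^2$.

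### 2.2 Star-Positivity

We call $C$ *star-positive* if
$$q(e_i-\mu)\ge0\quad\text{for all }i\text{ and all }\mu\in\Sigma_N.$$
This says that each matrix $(C_{ii}-C_{ij}-C_{ij'}+C_{jj'})_{jj'}$ is copositive, whereas CPD asks that it be positive semi-definite. A kernel is CPD, CND or star-positive if all its finite matrices are.

By the triangle inequality, $-\operatorname{dist}$ is star-positive on every metric space. For $-\frac12\operatorname{dist}^2$ the condition reads
$$\sum_{jj'}\mu_j\mu_{j'}\operatorname{dist}^2(x_j,x_{j'})\le2\sum_j\mu_j\operatorname{dist}^2(x_i,x_j).\tag{2}$$
A complete geodesic space satisfies (2) for all finite configurations if and only if it has nonnegative Alexandrov curvature (Lang and Schroeder, 1997; Sturm, 1999). The same kernel is CPD if and only if the space embeds isometrically in a Hilbert space (Schoenberg, 1938).

## 3 Clustering Properties

**A second-order condition.** A split sample always violates star-positivity.

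**Lemma 3.1.** *Let $(T,Z)$ be a local minimizer of DistR that splits sample $i$ between $k$ and $l$. Put*
$$\Delta=z_l-z_k,\qquad a=\frac1{m_k}+\frac1{m_l},\qquad \lambda=\frac{\Delta^\top S\Delta}{|\Delta|^2},\qquad \mu=\frac{\mu_k+\mu_l}2.$$
*Then $-4\,q(e_i-\mu)\ge a\lambda\ge|\Delta|^2$.*

**Theorem 3.2.** *DistR always has a minimizer. If $C$ is star-positive, then for all $h,n,d$, every local minimizer in $(T,Z)$ is hard.*

**The converse.** Given a symmetric kernel $K$ on a set $\mathcal X$, equip each power $\mathcal X^J$ with the kernel $\sum_{s=1}^JK(x_s,y_s)$. Inner products and squared product distances have this form.

**Theorem 3.3.** *Consider all datasets in all powers of $\mathcal X$, with centered inputs.*

*(i) DistR has a hard minimizer for all such datasets and all $n,d$ if and only if $K$ is star-positive or CND.*

*(ii) srGWB has an optimal membership matrix for all such datasets and all $n$ if and only if $K$ is CPD or CND.*

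*When the condition in (i) or (ii) fails, there is a uniform counterexample with $n=2$. In (i), there is also a weighted counterexample for every $n\ge2$, and all these counterexamples work for every $d\geq 1$.*

The CND case of (i) is degenerate, since $Z=0$ is then optimal. The Isomap kernel is not CND on any space with two distinct points, so Section 2.2 gives the following.

**Corollary 3.4.** *Let $\mathcal X$ be a complete geodesic space, and use Isomap inputs on its $\ell_2$ powers. DistR always has a hard minimizer if and only if $\mathcal X$ has nonnegative Alexandrov curvature. The barycenter always has an optimal membership matrix if and only if $\mathcal X$ embeds isometrically in a Hilbert space.*

On flat tori, for instance, DistR always yields a hard clustering, while the barycenter sometimes does not.

## 4 A Curvature-Dimension Threshold

The counterexamples above use high powers of a space. We now quantify the trade-off between dimension and negative curvature. All inputs in this section are Isomap inputs.

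**Theorem 4.1.** *(i) Let $\mathcal X$ be a complete connected Riemannian manifold of dimension $p$ with sectional curvature at least $-\kappa$, where $\kappa\ge0$. If a dataset has diameter at most $R$ and*
$$\kappa pR^2\le 1/20,$$
*then for all $n,d$ every global minimizer of DistR is hard.*

*(ii) For all large $p$, the space $\mathbb H^p$ contains a uniform dataset of diameter $R$ with $pR^2\le73$ and $\Gamma^{\rm hard}<\Gamma^\star$ for $n=2$ and every $d$.*

*(iii) For each $n\ge2$ there is a constant $c_n$ such that, for all large $p$, the space $\mathbb H^p$ contains a weighted dataset of diameter $R$ with $pR^2\le c_n$ and $\Gamma^{\rm hard}<\Gamma^\star$ for $n$ prototypes and every $d$.*

Part (i) needs no upper curvature bound and no bound on the injectivity radius. Beyond the threshold, a hard clustering can miss almost all of the gain.

**Theorem 4.2.** *Let $n=2$ and $d\ge1$.*

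*(i) On a manifold as in Theorem 4.1, every dataset of diameter at most $R$ with $\kappa R^2\le1/576$ satisfies*
$$\Gamma^\star\le e^{c_0\kappa pR^2}\,\Gamma^{\rm hard},$$
*where $c_0$ is an absolute constant.*

*(ii) For all $p\ge2$ and $0<R\le1$, the space $\mathbb H^p$ contains a weighted dataset of diameter $R$ with $\Gamma^\star>0$ and*
$$\Gamma^\star\ge\tfrac1{500}\,e^{pR^2/144}\,\Gamma^{\rm hard}.$$

*Remark 4.3.* This ratio compares gains, not losses, at an equal number of prototypes. On any metric space, a hard solution with $n(n+1)/2$ prototypes matches the best solution with $n$. A third prototype therefore recovers the gain lost in (ii).

**Related work.** The closest result is the barycenter theorem of Van Assel et al. (2025), whose proof uses concavity in the manner of Maron and Lipman (2018). Vayer (2026) gives GW problems with a fixed target and fixed marginals in which no permutation is optimal. In our examples the target and its weights are optimized too. Clark et al. (2025) prove that optimal plans are deterministic when distances are matched to distances. Murray and Pickarski (2024) treat inner-product costs without a limit on the number of prototypes. For barycenters, Beier and Eckstein (2026) give a Voronoi description of optima and obtain Monge maps for Euclidean inner products, and Dufour et al. (2026) bound the additive cost of rounding by $O(1/N)$ on uniformly weighted graphs. We know of no earlier necessary condition or curvature criterion for these problems.

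## 5 A Worked Example

Take a tree whose root $o$ has two children at distance $1-\sqrt3/2$. Attach four leaves to each child by edges of length $\sqrt3/2$. The dataset consists of $o$ and the eight leaves, with uniform weights and the Isomap input.

With two prototypes, the best hard clustering separates the two groups of leaves and adds $o$ to one of them. Its gain is $(31/90)^2$. Dividing $o$ equally gives the larger gain $(28/81)^2$. These values hold for both DistR and srGWB (Appendix D.2).

The example carries over to $\mathbb H^2$. Place the leaves at distance $r$ from $o$, at angles $j\phi$ and $\pi+j\phi$ for $j=1,\dots,4$, where $\phi=e^{-(1-\sqrt3/2)r}$. Two leaves at angle $\gamma$ satisfy $\sinh(\operatorname{dist}/2)=\sinh r\,|\sin(\gamma/2)|$, so the distances divided by $r$ converge to those of the tree. By Lemma B.1, the gain of each fixed coupling is continuous in the distances. There are finitely many partitions, so the strict inequality persists for large $r$.

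## 6 Conclusion

For additive kernels, the barycenter theorem of Van Assel et al. is optimal, and spectral DistR yields hard clusterings on a strictly larger class. For Isomap inputs, the guarantee ends when $\kappa pR^2$ reaches constant order. We have not determined the best constants or the size of the gap for $n\ge3$, and our results do not cover neighbor embedding losses.

## A Appendix

**Outline of the appendix:**

- Appendix B: optimality conditions, with the proofs of Lemma 3.1, Theorem 3.2 and Remark 4.3.
- Appendix C: planted instances and the proof of Theorem 3.3.
- Appendix D: proof of Theorem 4.1.
- Appendix E: proof of Theorem 4.2.

## B Optimality Conditions

### B.1 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* As in Hartigan's (1975) method for k-means, we move mass and prototypes together. Let $b=(1/m_k-1/m_l)/2$. For small $t$ of either sign, transfer mass $s=t-bt^2$ of sample $i$ from $k$ to $l$, and set
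$$z_k(t)=z_k-\frac{t\Delta}{2m_k},\qquad z_l(t)=z_l-\frac{t\Delta}{2m_l}.$$
Since $s(1+bt)=t+O(t^3)$,
$$F(t)=F-t\mu\Delta^\top+s(1+bt)e_i\Delta^\top=F+t(e_i-\mu)\Delta^\top+O(t^3).$$

Let $W=z_lz_l^\top-z_kz_k^\top$, which is the symmetric part of $\Delta(z_k+z_l)^\top$. Moving the prototypes changes $S$ by $-tW+\frac a4t^2\Delta\Delta^\top$. Because $z_k/m_k-z_l/m_l=b(z_k+z_l)-\frac a2\Delta$, the transfer of mass then adds
$$s\Big((1+bt)W-\tfrac a2t\Delta\Delta^\top+O(t^2)\Big).$$
Hence $S(t)=S-\frac a4t^2\Delta\Delta^\top+O(t^3)$.

By (1), the coefficient of $t^2$ in the gain is $|\Delta|^2\big(2q(e_i-\mu)+a\lambda/2\big)$. It must be nonpositive, which is the first inequality. For the second, let $u=\Delta/|\Delta|$. Cauchy-Schwarz gives $|\Delta|=\langle u,z_l\rangle-\langle u,z_k\rangle\le\sqrt{a\lambda}$. ∎

*Proof of Theorem 3.2.* Hardness follows from Lemma 3.1. For existence, let $Y$ have rows $\sqrt{m_k}z_k$. Let $U$ have columns $T_k/\sqrt{m_k}$, taken to be $0$ when $m_k=0$. Then $U$ is continuous in $T$, and
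$$\Gamma=2\operatorname{Tr}(Y^\top U^\top CUY)-\|Y^\top Y\|_F^2.$$
This tends to $-\infty$ as $\|Y\|\to\infty$, uniformly in $T$, so it has a maximum in $(T,Y)$. Setting the rows of $Y$ with $m_k=0$ to zero does not lower it. The maximum therefore comes from some $Z$. ∎

### B.2 Proof of Remark 4.3

Take a minimizer and merge its coincident prototypes. Suppose that samples $i\ne j$ are both split between $k$ and $l$. Move mass $t$ of $i$ from $k$ to $l$, and mass $t$ of $j$ from $l$ to $k$. This fixes $S$ and adds $t(e_i-e_j)\Delta^\top$ to $F$. The coefficient of $t^2$ in the gain is $2|\Delta|^2\operatorname{dist}^2(x_i,x_j)>0$, a contradiction.

So each pair of prototypes shares at most one sample. Give each split sample $i$ a new prototype at $\sum_kT_{ik}z_k/h_i$. This fixes $F$ and lowers $S$ in the positive semi-definite order, so the gain does not decrease. ∎

### B.3 Two Further Lemmas

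**Lemma B.1.** *Let $Ch=0$ and $n=2$. Put $\rho(T)=m_1m_2\,q(\mu_1-\mu_2)$, or $0$ if a column is empty. For fixed $T$, the best loss reduction is $\max(\rho,0)^2$ in DistR and $\rho^2$ in srGWB.*

*Proof.* With $\bar z=m_1z_1+m_2z_2$ and $\Delta=z_2-z_1$,
$$F=h\bar z^\top+m_1m_2(\mu_2-\mu_1)\Delta^\top,\qquad S=\bar z\bar z^\top+m_1m_2\Delta\Delta^\top.$$
Thus $\Gamma\le2\sigma\rho-\sigma^2$ for $\sigma=m_1m_2|\Delta|^2$, with equality when $\bar z=0$. Maximize over $\sigma\ge0$.

In srGWB, the best choice is $\overline C_{kl}=\mu_k^\top C\mu_l$, and it reduces the loss by $\sum_{kl} m_km_l\overline C_{kl}^2$. Substituting $\mu_1=h+m_2(\mu_1-\mu_2)$ and $\mu_2=h-m_1(\mu_1-\mu_2)$ gives $\rho^2$. ∎

**Lemma B.2.** *In Lemma 3.1, suppose that the minimizer is global. Put $m=m_k+m_l$ and $\bar\mu=(T_k+T_l)/m$. Projecting all prototypes onto $\Delta^\perp$ lowers the gain by exactly $\lambda^2$. Moreover,*
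$$q(\nu-\bar\mu)\le a\lambda\quad\text{for every }\nu\in\Sigma_N\text{ with }\nu\le2\mu.$$

*Proof.* Stationarity of $A\mapsto\Gamma(T,ZA)$ at $A=I$ gives $F^\top CF=S^2$. With $u=\Delta/|\Delta|$ and $\Pi=I-uu^\top$,
$$\Gamma(T,Z\Pi)=2\big(\|S\|_F^2-|Su|^2\big)-\big(\|S\|_F^2-2|Su|^2+\lambda^2\big)=\Gamma^\star-\lambda^2.$$

After projection, prototypes $k$ and $l$ coincide and the direction $u$ is unused. Replace their columns by $\nu/a$ and $T_k+T_l-\nu/a$. These are nonnegative because $1/a\le\min(m_k,m_l)$. With $\theta=1/(am)\in(0,1)$, shift the two prototypes by $s(1-\theta)u$ and $-s\theta u$. The new matrices are
$$F\Pi+\tfrac sa(\nu-\bar\mu)u^\top\qquad\text{and}\qquad\Pi S\Pi+\sigma uu^\top,\quad\sigma=s^2m\theta(1-\theta).$$
The gain is $\Gamma^\star-\lambda^2+2\sigma y-\sigma^2$, where $y=q(\nu-\bar\mu)/(a(1-\theta))$. It is at most $\Gamma^\star$ for every $\sigma\ge0$, so $y\le\lambda$. ∎

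## C Proof of Theorem 3.3

### C.1 Planted Instances

We work in $L^2(h)$ with the self-adjoint operator $\mathcal C=C\operatorname{diag}(h)$. Thus $\langle f,\mathcal Cf\rangle=q(\operatorname{diag}(h)f)$. Write $(v\otimes v)f=\langle v,f\rangle v$.

Fix distinct nonzero integers $t_1,\dots,t_n$ with zero sum, taking $(1,-1)$ when $n=2$. A *planted instance* has a sample $o$ of weight $\omega$ and $n$ classes. Each class has total weight $(1-\omega)/n$, spread uniformly. Let $v$ equal $t_k$ on class $k$ and $0$ at $o$, and let $w=\mathbf 1_o-\omega$. The functions $\mathbf 1,v,w$ are orthogonal. We require $Ch=0$ and
$$\mathcal C=B\,v\otimes v-A\,w\otimes w+\mathcal E,\qquad A,B>0.\tag{3}$$

**Lemma C.1.** *Let $n=2$, with uniform weights and $N=2M+1$. Suppose that $\mathcal Ev=\mathcal Ew=0$, that $B<A\le NB/2$, and that $\|\mathcal E\|\le BM/N$. Then no membership matrix is optimal for srGWB, or for DistR in any dimension.*

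*Proof.* The eigenvalues of $v$ and $w$ are $\Lambda=B(1-1/N)$ and $-\eta$, where $\eta=A(1-1/N)/N$. The hypotheses say that $\Lambda/N<\eta\le\Lambda/2$ and $\|\mathcal E\|\le\Lambda/2$. Separating the classes and dividing $o$ equally gives
$$\rho=\langle v,\mathcal Cv\rangle=\Lambda(1-1/N).$$

A partition into two nonempty clusters has $\rho=\langle f,\mathcal Cf\rangle\ge-\Lambda/2$, where $f$ is the centered and normalized indicator of a cluster. There are two cases.

If no cluster meets both classes, then $f\in\operatorname{span}(v,w)$ and $f(o)^2=M/(M+1)$. Hence $\langle f,w\rangle^2/\|w\|^2=1/(N+1)$, and
$$\rho=\Lambda-\frac{\Lambda+\eta}{N+1}<\Lambda(1-1/N).$$

Otherwise $f$ takes the same value at two samples where $v=1$ and $v=-1$. Then $\|v-cf\|^2\ge2/N$ for all $c$, so $\langle f,v\rangle^2/\|v\|^2\le1-2/(N-1)$. All eigenvalues on $v^\perp$ are at most $\Lambda/2$, which gives $\rho\le\Lambda(1-1/(N-1))$.

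In both cases $|\rho|<\Lambda(1-1/N)$, and Lemma B.1 concludes. ∎

**Lemma C.2.** *For each $n\ge2$ there are $\omega$ and $\Theta$ with the following property. If $A\ge\Theta B$ and $\|\mathcal E\|\le B/\Theta$, then $\Gamma^{\rm hard}<\Gamma^\star$ for every $d$.*

*Proof.* Scale so that $B=1$. Put $t_*=\max|t_k|$, $\omega=1/(32nt_*^2)$ and $V=\|v\|^2$, and let $\Theta\geq1$.

Place prototypes at $st_k$ on one axis and send class $k$ to prototype $k$. Divide $o$ equally among all prototypes, so that its mean position is $0$. Optimizing $s$ in (1) gives
$$\sqrt{\Gamma^\star}\ge\frac{V^2-V/\Theta}{V+\omega t_*^2}\ge V-\frac1{32n}-\frac1\Theta.$$

Now take a hard solution and rotate it so that $S$ is diagonal. Its nonzero coordinates are multiples of at most $n$ orthonormal functions $f_s$, each constant on clusters. By (1), its gain is at most $\sum_s\max(\langle f_s,\mathcal Cf_s\rangle,0)^2$.

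Let $f$ be one of these functions with $\langle f,\mathcal Cf\rangle>0$. By (3), $\langle f,w\rangle^2\le(t_*^2+1)/\Theta$. The function $g=\langle f,v\rangle(f-\langle f,\mathbf 1\rangle)$ takes at most $n$ values. One of them is $g(o)=\langle f,v\rangle\langle f,w\rangle/\omega$, which lies in $(-\frac12,\frac12)$ for large $\Theta$. Some $t_k$ is therefore at distance at least $\frac12$ from every value of $g$, and
$$\frac1{8n}\le\|v-g\|^2\le V-\langle f,v\rangle^2.$$
Since $\sum_s\langle f_s,v\rangle^2\le V$, we obtain
$$\sqrt{\Gamma^{\rm hard}}\le\sqrt{V\Big(V-\frac1{8n}\Big)}+\frac{\sqrt n}\Theta\le V-\frac1{16n}+\frac{\sqrt n}\Theta.$$
For large $\Theta$ this is less than $\sqrt{\Gamma^\star}$. ∎

### C.2 Proof of the Theorem

**Sufficiency.** The properties CPD, CND and star-positive pass to powers, by summing over coordinates. Part (ii) is then the theorem of Van Assel et al. In (i), the star-positive case is Theorem 3.2. In the CND case the centered input is negative semi-definite, so $Z=0$ is optimal by (1).

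**Necessity.** Let $Q$ denote the bilinear form of $K$ and the associated quadratic form. We first find a finite set $\mathcal Y\subset\mathcal X$, a point $x\in\mathcal Y$, a probability vector $\mu$ and a zero-sum vector $\nu$ on $\mathcal Y$ such that
$$Q(e_x-\mu)<0<Q(\nu).$$
In (i), this is exactly the failure of the condition. In (ii), choose $\mathcal Y$ so that $Q$ takes both signs on zero-sum vectors. The vectors $e_x-\mu$ fill a set with nonempty interior in the zero-sum hyperplane, so one of them has $Q\ne0$. Replacing $K$ by $-K$ if needed fixes its sign, and does not change the optimal couplings of srGWB.

By continuity, we may take $\mu$ positive and rational, and $\nu$ rational. We may also scale $\nu$ down, so that all vectors $\mu\pm t_k\nu$ are positive.

Let $J\ge2$ be a multiple of all denominators, and work in $\mathcal Y^{2J}$. Class $k$ consists of all strings whose first half has empirical distribution $\mu+t_k\nu$ and whose second half has empirical distribution $\mu-t_k\nu$. Let $o=(x,\dots,x)$. The classes are disjoint and do not contain $o$.

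For a string in class $k$, the average of the kernel over class $l$ is $2J(Q(\mu)+t_kt_lQ(\nu))$. Its kernel value with $o$ is $2JQ(\mu,e_x)$, and that of $o$ with itself is $2JQ(e_x)$. So $\mathcal C$ preserves the space $\mathcal V$ of functions constant on each class, and (3) holds with
$$B=2JQ(\nu),\qquad A=-2JQ(e_x-\mu),\qquad\mathcal E|_{\mathcal V}=0.$$

It remains to bound $\mathcal E$. Let $\chi_{s,y}$ be the indicator that coordinate $s$ equals $y$, and let $K_{\mathcal Y}$ be the kernel matrix on $\mathcal Y$. For $f\perp\mathcal V$,
$$|\langle f,\mathcal Ef\rangle|\le\|K_{\mathcal Y}\|_{\rm op}\sum_{y}\sum_{s}\langle f,\chi_{s,y}\rangle^2.$$
Fix $y$ and a class. The two halves of a random string in the class are independent. Within a half, the variables $\chi_{s,y}$ are exchangeable, have constant sum, and have variance at most $\frac14$. Their covariance matrix thus has norm at most $\frac J{4(J-1)}\le\frac12$.

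The Gram matrix of the projections of $(\chi_{s,y})_s$ onto $\mathcal V^\perp$ is the sum of these covariance matrices, weighted by the class weights. Hence $\sum_s\langle f,\chi_{s,y}\rangle^2\le\frac12\|f\|^2$, and
$$\|\mathcal E\|\le\tfrac12|\mathcal Y|\,\|K_{\mathcal Y}\|_{\rm op},$$
independently of $J$.

Choose $\nu$ small, so that $A/B$ is large, and then choose $J$ large. Lemma C.2 applies with its value of $\omega$. For $n=2$ the two classes have equal size, which tends to infinity with $J$, so Lemma C.1 applies with uniform weights. ∎

## D Proof of Theorem 4.1

### D.1 Part (i)

**Lemma D.1.** *In constant curvature $-\kappa$, let $\xi,\xi'$ be tangent vectors at one point of the model space, with norms $r,r'$ and $\kappa(r+r')^2\le1$. Put $W=r^2r'^2-\langle\xi,\xi'\rangle^2$. Then*
$$\tfrac14\kappa W\le\operatorname{dist}^2(\exp\xi,\exp\xi')-|\xi-\xi'|^2\le\tfrac38\kappa W.$$

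*Proof.* The case $\kappa=0$ is trivial, so scale to $\kappa=1$. Let $\gamma$ be the angle between the vectors and $\varphi(s)=\cosh\sqrt s$. Let $Y$ equal $(r\mp r')^2$ with probability $(1\pm\cos\gamma)/2$. Then $\mathbb EY=|\xi-\xi'|^2$ and $\operatorname{Var}Y=4W$. The hyperbolic law of cosines reads $\varphi(\operatorname{dist}^2)=\mathbb E\varphi(Y)$.

On $[0,1]$, both $\varphi'$ and $\varphi''$ increase, with $\varphi'(1)=\frac12\sinh1$ and $\varphi''(1)=1/(4e)$. So $\frac12\le\varphi'\le\frac23$ and $\frac1{12}\le\varphi''\le\frac3{32}$. Taylor's formula places $\mathbb E\varphi(Y)-\varphi(\mathbb EY)$ in $[W/6,3W/16]$, and the mean value theorem concludes. ∎

Suppose that $\kappa R^2\le\frac14$ and that a global minimizer splits sample $i$. We keep the notation of Lemmas 3.1 and B.2, and show that $\kappa pR^2>1/20$.

Choose a minimal geodesic on $[0,1]$ from $x_i$ to each $x_j$. Let $\xi_j\in\mathbb R^p$ be its initial velocity and $r_j=|\xi_j|\le R$. Toponogov's hinge theorem (Cheeger and Ebin, 1975) says that $\operatorname{dist}(x_j,x_{j'})$ is at most the distance between the endpoints of the same hinge in curvature $-\kappa$. By Lemma D.1,
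$$\tfrac12\big(r_j^2+r_{j'}^2-\operatorname{dist}^2(x_j,x_{j'})\big)=\langle\xi_j,\xi_{j'}\rangle+P_{jj'}-\tfrac\kappa4r_j^2r_{j'}^2,\qquad P_{jj'}\ge0.$$
Row $i$ of $P$ vanishes. Writing $\xi(w)=\sum_jw_j\xi_j$, every zero-sum vector $w$ satisfies
$$q(w)=|\xi(w)|^2+w^\top Pw-\frac\kappa4\Big(\sum_jw_jr_j^2\Big)^2.\tag{4}$$

Put $V=\sum_j\mu(j)r_j^2$ and $\varepsilon=\kappa V^2/4$, where $\mu(j)$ is the $j$-th entry of $\mu$. Lemma 3.1 and (4) with $w=e_i-\mu$ give
$$\tfrac14a\lambda+|\xi(\mu)|^2+\mu^\top P\mu\le\varepsilon.\tag{5}$$
In particular $\varepsilon>0$. The split itself forces $P$ to be small on average, which is why no upper curvature bound is needed.

Let $\nu\le2\mu$ be a probability vector. Since $\bar\mu\le2\mu$ too, we have $|\nu-\bar\mu|\le2\mu$. Lemma B.2, (4) and (5) give
$$|\xi(\nu)-\xi(\bar\mu)|^2\le a\lambda+4\mu^\top P\mu+4\varepsilon\le8\varepsilon.\tag{6}$$

Take signs $s_j=\pm1$ with $\mu$-mean $\bar s$, and apply (6) to $\nu_\pm(j)=(1\pm\frac12(s_j-\bar s))\mu(j)$. Since $|\xi(\mu)|\le\sqrt\varepsilon$,
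$$\Big|\sum_j\mu(j)s_j\xi_j\Big|\le|\xi(\nu_+)-\xi(\nu_-)|+|\xi(\mu)|\le7\sqrt\varepsilon.$$
For a standard Gaussian $g\in\mathbb R^p$, the choice $s_j=\operatorname{sign}\langle g,\xi_j\rangle$ yields $\sum_j\mu(j)|\langle g,\xi_j\rangle|\le7\sqrt\varepsilon\,|g|$. Taking expectations and using $r_j\ge r_j^2/R$,
$$\sqrt{\frac2\pi}\,\frac VR\le7\sqrt{\varepsilon p}=\frac72V\sqrt{\kappa p}.$$
Thus $\kappa pR^2\ge8/(49\pi)>1/20$. ∎

### D.2 Parts (ii) and (iii)

Take $o$ and $n$ classes of $M$ samples, as in Appendix C.1. Fix $\alpha,\beta>0$. Define $G$ to vanish on the row and column of $o$, to equal $1$ on the rest of the diagonal, and to equal $(\beta t_kt_l-\alpha)/M$ between distinct samples of classes $k$ and $l$. We seek points with
$$\operatorname{dist}(o,x_j)=r,\qquad\operatorname{dist}(x_j,x_{j'})=r\sqrt{2-2G_{jj'}}.$$
Their Isomap input is $r^2HGH^\top$. The factor $r^2$ does not affect which couplings are optimal.

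**Embedding.** Set $M=\lfloor p/n\rfloor$ and $r^2=6\alpha/M$. For $j\ne j'$, the angle at $o$ in $\mathbb H^p$ must have cosine
$$\frac{\cosh^2r-\cosh\big(r\sqrt{2-2G_{jj'}}\big)}{\sinh^2r}=G_{jj'}+\frac{r^2}6+O(M^{-2})=\frac{\beta t_kt_l}M+O(M^{-2}).$$
The $nM\times nM$ matrix of cosines is therefore $I+\frac\beta Mvv^\top$, up to an error of operator norm $O(1/M)$. For large $p$ it is positive definite, so it is the Gram matrix of unit vectors in $\mathbb R^p$. The points exist, and their diameter satisfies $pR^2\to12n\alpha$.

**Part (iii).** Off the diagonal, $G$ agrees with $\frac\beta Mvv^\top-\frac\alpha M(\mathbf 1-\mathbf 1_o)(\mathbf 1-\mathbf 1_o)^\top$. The remaining diagonal matrix vanishes at $o$ and has entries in $[0,2]$ for large $M$. So (3) holds with $B=\beta/M$, $A=\alpha/M$ and $\|\mathcal E\|\le2/M$. Apply Lemma C.2 with $\beta=2\Theta$ and $\alpha=2\Theta^2$.

**Part (ii).** Take $n=2$, uniform weights, $\alpha=3$ and $\beta=1$, so that $pR^2\to72$. The remaining diagonal equals $c=1+2/M$ away from $o$, and
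$$\mathcal C=\frac1Mv\otimes v-\Big(\frac3M+c\Big)w\otimes w+\frac cNH.$$
Here $H$ is the orthogonal projection onto $\mathbf 1^\perp$. We have $\|v\|^2=2M/N$ and $\|w\|^2=2M/N^2$. Hence (3) holds with $\mathcal Ev=\mathcal Ew=0$ and
$$B=\frac{1+c/2}M,\qquad A=\frac{3-c/2}M,\qquad\|\mathcal E\|=\frac cN.$$
For $M\ge3$ we have $1<c<2$, and Lemma C.1 applies. ∎

The tree of Section 5 realizes this last matrix with $M=4$ and $r=1$. There $\Lambda=7/18$ and $\eta=1/18$. The three values of $\rho$ in the proof of Lemma C.1 are $28/81$, $31/90$ and at most $49/144$.

## E Proof of Theorem 4.2

### E.1 Upper Bound

If a global minimizer is hard, there is nothing to prove. Otherwise take one that splits a sample $i$, and use the notation of Appendix D.1. Then $\kappa pR^2>1/20$, and $i$ is the only split sample by Appendix B.2.

Here $\bar\mu=h$. By (5), and by (6) with $\nu=\mu$,
$$|\xi(h)|\le4\sqrt\varepsilon=2\sqrt\kappa\,V.$$
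Label the prototypes so that $\sum_j\mu_1(j)r_j^2\ge V$. Two coincident prototypes have nonpositive gain, because $Ch=0$. Lemma B.2 and (5) therefore give
$$\sqrt{\Gamma^\star}\le\lambda\le4\varepsilon/a\le m_1\kappa V^2.\tag{7}$$

We round with a random spherical cap, a device familiar from Karger et al. (1998). Let $c=12\sqrt\kappa R\le\frac12$. Let $u$ be uniform on the unit sphere of $\mathbb R^p$, and put $\chi=\mathbb P(u_1\ge c)$. Define
$$\Omega=\{j\ne i:\ T_{j1}>0,\ \langle u,\xi_j\rangle\ge cr_j\}.$$
Let $f$ be the restriction of $h$ to $\Omega$, and set $\theta=\sum_jf_j$ and $y=\frac{3R}V\sum_jf_jr_j$.

For $j\neq i$ we have $\mathbb Ef_j=\chi m_1\mu_1(j)$. Using $\mu_1,h\le2\mu$ and (5),
$$\mathbb E\theta\le\chi m_1,\qquad\mathbb E\,f^\top Ph\le\chi m_1\kappa V^2,\qquad\mathbb Ey\ge3\chi m_1.$$
Hence some $u$ satisfies
$$y\ge\theta+\frac{f^\top Ph}{\kappa V^2}+\chi m_1.$$
For this $u$ we have $0<\theta<1$, since $y>0$ and $i\notin\Omega$. We bound the three terms of (4) for $w=f-\theta h$:
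$$\langle u,\xi(w)\rangle\ge\frac{cVy}{3R}-2\sqrt\kappa Vy=2\sqrt\kappa Vy,$$
$$w^\top Pw\ge-2\theta f^\top Ph\ge-2\kappa V^2y^2,\qquad\Big|\sum_jw_jr_j^2\Big|\le\max\Big(\frac{Vy}3,\,2\theta V\Big)\le2Vy.$$
So $q(w)\ge\kappa V^2y^2$. By (7), the partition $(\Omega,\Omega^c)$ has
$$\rho=\frac{q(w)}{\theta(1-\theta)}\ge\kappa V^2y\ge\chi\sqrt{\Gamma^\star}.$$
Lemma B.1 gives $\Gamma^{\rm hard}\ge\chi^2\Gamma^\star$.

Finally, write $u=g/|g|$ with $g$ standard Gaussian. The independent events $g_1\ge2c\sqrt p$ and $\sum_{s\ge2}g_s^2\le2p$ together imply $u_1\ge c$. The second has probability at least $\frac12$ by Markov's inequality. Therefore
$$\chi\ge\frac1{2\sqrt{2\pi}}\exp\Big(-\tfrac12\big(24\sqrt{\kappa pR^2}+1\big)^2\Big).$$
Since $\kappa pR^2>1/20$, this is at least $e^{-c_0\kappa pR^2/2}$ for an absolute constant $c_0$. ∎

### E.2 Lower Bound

Let $r=R/2$. Give weight $3/4$ to a point $o\in\mathbb H^p$. Spread the remaining weight uniformly over the points $\exp_o(ry/\sqrt p)$, for $y\in\{\pm1\}^p$. The diameter is $R$.

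For two cube points, let $t=\langle y,y'\rangle/p$ and $G(t)=r^2-\frac12\operatorname{dist}^2$. On zero-sum vectors, $q$ is the form of this kernel, extended by zero on the row and column of $o$. Lemma D.1 gives
$$r^2t-\tfrac3{16}r^4\le G(t)\le r^2t-\tfrac18r^4(1-t^2).\tag{8}$$
Differentiating $\varphi(\operatorname{dist}^2)=\cosh^2r-t\sinh^2r$ and using $\varphi'\le\frac23$ gives $G'\ge\frac34r^2$.

**A soft solution.** Divide the cube by the sign of $y_1$, and divide $o$ equally. For independent uniform $y,y'$, symmetry among the coordinates gives
$$\rho=\tfrac1{16}\mathbb E[y_1y_1'G(t)]=\tfrac1{16}\mathbb E\big[t\,(G(t)-G(0))\big]\ge\frac{3r^2}{64p}.$$

**Hard solutions.** Let $\Omega$ be the cluster that does not contain $o$, and call it cluster 1. If it is empty, then $\rho=0$. Otherwise let $e^{-L}$ be its density in the cube. Then
$$\rho=\frac{m_1}{m_2}\,q(\mu_1-h),\qquad\frac{m_1}{m_2}\le\frac{e^{-L}}3.$$
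All rows of $G$ on the cube have the same mean $\bar G$, and $\bar G\ge-\frac3{16}r^4$ by (8). Writing $\mathbb E_\Omega$ for the average over points of $\Omega$,
$$q(\mu_1-h)=\mathbb E_\Omega G-\tfrac7{16}\bar G\le r^2\,\mathbb E_\Omega t+\tfrac18r^4\,\mathbb E_\Omega t^2-\tfrac1{24}r^4.$$

We bound both moments by the standard argument behind the level-1 inequality (see O'Donnell, 2014). For $b=\mathbb E_\Omega y$, Jensen's inequality gives
$$e^{|b|^2}\le\mathbb E_\Omega e^{\langle b,y\rangle}\le e^{L+|b|^2/2},$$
so $\mathbb E_\Omega t=|b|^2/p\le2L/p$. For fixed $y'$ and uniform $y$, the variable $\sqrt p\,t$ is 1-subgaussian, so $\mathbb Ee^{pt^2/4}\le\sqrt2$. Jensen's inequality then gives $\mathbb E_\Omega t^2\le(4L+2)/p$.

Put $L_0=pr^2/72$. Since $r^2\le\frac14$, these bounds yield $q(\mu_1-h)\le\frac{3r^2}p(1+L-L_0)$. Using $1+x\le e^x$,
$$\rho\le\frac{r^2}p\,e^{-L}e^{L-L_0}=\frac{r^2}p\,e^{-L_0}.$$
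By Lemma B.1,
$$\Gamma^\star\ge\Big(\frac3{64}\Big)^2e^{2L_0}\,\Gamma^{\rm hard}\ge\frac1{500}\,e^{pR^2/144}\,\Gamma^{\rm hard}.\qquad∎$$
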